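# The Exact Robustness Exponent of Classification by Separately Scored Modules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A series must be assigned to one of $K$ predictive modules. A classifier is called *separable* if it scores each module using only the data and that module, and selects the highest score. Bayes' rule with equal priors is an example. Suppose that the data are i.i.d., that the correct module is exact on a set of probability at least $1-\varepsilon\ge 1/2$, and that on this set its normalized Hellinger affinity with each rival is at most $\rho$. Put $\alpha=\log(1-\varepsilon)/\log\rho$. For fixed $\varepsilon$ and $\rho$, we prove that the best worst-case probability of correct classification, over all separable classifiers and all series lengths, is $K^{-\min(\alpha,1)}$ up to logarithmic factors. This holds even for classifiers tuned to $K$, $\varepsilon$ and $\rho$. For $\alpha\le1$ the exponent is attained by applying Bayes' rule to $O(\log K)$ observations and discarding the rest. The proof rests on a structure theorem for random rankings of a grid that are invariant under increasing changes of each coordinate. In contrast, a recurrent credit scheme with $O(K)$ operations per step converges to the correct module whenever $\varepsilon\le10^{-4}(1-\rho)$, for every $K$.

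## 1 Introduction

Suppose that a time series $y_1,y_2,\dots$ is observed, and that each of $K$ modules predicts it according to a model of one possible source. One model is nearly right, and we wish to find it. Petridis and Kehagias (1996) compared two decision modules for this task. The Bayesian one accumulates a likelihood for each predictor. Their incremental credit assignment (ICRA) scheme lets the predictors compete through a feedback signal. In their experiments ICRA was more robust to noise and to a source outside the search set. However, they changed the scoring function as well as the architecture. This leaves a basic question. Is competition between modules needed for robustness, or would a sufficiently clever replacement for the likelihood do as well?

We answer this question in the worst case over arbitrary families of densities. Theorem 7 determines the exponent of the best success probability obtainable by scoring modules separately, and its exact limit in the critical range. To succeed with probability $1/2$, a separable classifier can tolerate a model error of only
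$$\varepsilon\sim\frac{\log(1/\rho)}{\log_2K}\qquad(K\to\infty,\ \rho\text{ fixed}),$$
however long the series is. Bayes' rule, stopped early, already achieves this. Theorem 9 shows that the ICRA recursion, supplied with suitable relative scores, tolerates a model error independent of $K$.

The fragility of the likelihood has long been known. The general remedies compare candidates in pairs (Le Cam, 1973; Birgé, 2006; Sart, 2014; Baraud, Birgé & Sart, 2017), and the number of comparisons can be reduced by adaptive tournaments (Acharya et al., 2018). A different approach keeps one score per candidate and changes the loss, as in generalized Bayesian updating (Bissiri, Holmes & Walker, 2016). The published negative results known to us concern particular scores; for instance, Aiyer et al. (2026) show that perplexity cannot rank models approximately in total variation. Our bound covers every score, including randomized and nonadditive ones. Its main tool, Theorem 4, extends the lexicographic Ramsey theorem of Fishburn and Graham (1993) to random orders. The one-dimensional case was described by Jacka and Warren (2007). One step of our proof is the theorem of Arrow (1951) and Wilson (1972), for which we use the argument of Kalai (2002). The recurrent scheme is assembled from known parts: the ICRA update, a relative of the Prod algorithm (Cesa-Bianchi, Mansour & Stoltz, 2007); the bounded test statistic of Suresh (2021); and comparison with a running mixture (Orseau, Lattimore & Legg, 2017).

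Thus, when the classes are many and unrestricted, robustness requires interaction between the modules, and two broadcast numbers per time step are enough to provide it.

## 2 Separable Classification

For densities $f,f'$ write $h^2(f,f')\doteq1-\int\sqrt{ff'}$. A classifier of time series must in particular handle independent observations. Until Section 5, therefore, $y_1,\dots,y_T$ are i.i.d. with density $p$ on $[0,1]$, and the modules are densities $f_1,\dots,f_K$.

Let $0<\varepsilon\le1/2$ and $0<\rho<1$. We call $(p;f_1,\dots,f_K)$ an *$(\varepsilon,\rho)$-problem with correct class $k$* if there is a set $G$ such that
$$\int_Gp\ge1-\varepsilon,\qquad p=f_k\ \text{ on }G,\qquad\int_G\sqrt{f_kf_l}\le\rho\int_Gp\quad(l\ne k).\tag{1}$$

A *separable classifier* computes a score $S(f_l;y_1,\dots,y_T,\omega)\in[-\infty,\infty]$ for each module and selects the largest, breaking ties uniformly at random. Here $\omega$ is a random seed shared by the modules. The function $S$ may inspect the whole density $f_l$, and is only required to be measurable in the data and the seed. It may be designed with knowledge of $K,\varepsilon,\rho$ and $T$. It does not see the other modules or the index $l$. The definition includes likelihood, trimmed likelihood, medians of block likelihoods, all scoring rules, and any distance from $f_l$ to an estimate built from the data.

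Define
$$V_K(\varepsilon,\rho)\doteq\sup_T\ \sup_S\ \inf\ \mathrm{Prob}(\text{the correct class is selected}),\qquad\alpha\doteq\frac{\log(1-\varepsilon)}{\log\rho},$$
where the infimum is over all $(\varepsilon,\rho)$-problems with $K$ modules. A constant score gives $V_K\ge1/K$.

**Lemma 1** *Bayes' rule with equal priors, applied to the first $t$ observations, succeeds on every $(\varepsilon,\rho)$-problem with probability at least $(1-\varepsilon)^t(1-K\rho^t)$.*

**Proof:** All $t$ observations lie in $G$ with probability at least $(1-\varepsilon)^t$. Conditionally on this event, $\prod_{s\le t}\sqrt{f_l(y_s)/f_k(y_s)}$ has mean at most $\rho^t$ for each $l\neq k$. Apply Markov's inequality and sum over $l$. •

## 3 Invariant Random Rankings

Let $\mathcal G$ be the group of maps of $\mathbb Q^m$ that act on each coordinate by its own increasing bijection of $\mathbb Q$. An *invariant ranking* is a random strict linear order $\prec$ on $\mathbb Q^m$ whose law is preserved by $\mathcal G$. The lexicographic order is one example, and ordering by i.i.d. labels is another. We will show that every invariant ranking alternates between comparing exchangeable labels and consulting a single coordinate.

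Adjoin i.i.d. uniform variables $\xi(i,q)$, $1\le i\le m$, $q\in\mathbb Q$, independent of $\prec$. The group acts on the outcomes $o=(\prec,\xi)$ by relabeling and preserves their law. A *field* is a family of random variables $a(x)$, $x\in\mathbb Q^m$, with values in a standard Borel space, such that $a(gx)(go)=a(x)(o)$ almost surely for all $g$ and $x$. A *pair field* $F(x,z)$ is defined in the same way. A countable tuple of fields is a field. The *classes* of a field are the sets on which it takes a given value. Statements about points and classes are understood to hold almost surely.

We use the theorem of de Finetti and Ryll-Nardzewski (Kallenberg, 2005, Theorem 1.1): if all subsequences of an infinite sequence in a standard Borel space have the same law, then the sequence is exchangeable and conditionally i.i.d. In particular, such a sequence of zeros and ones has a limiting frequency, and contains no ones when this frequency is zero.

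Write $1_U$ for the indicator vector of $U\subseteq\{1,\dots,m\}$. For nonzero $\sigma\in\{-1,0,1\}^m$, put $O_\sigma(x)\doteq\{z:\operatorname{sign}(z-x)=\sigma\}$. A *$\sigma$-chain from $x$* is a bounded sequence with $z^1\in O_\sigma(x)$ and $z^{n+1}\in O_\sigma(z^n)$.

**Lemma 2**

*(i) The joint law of the values of a field at finitely many points depends only on which coordinates of these points coincide.*

*(ii) Let $F$ be a $\{0,1\}$-valued pair field. The frequency of ones in $F(x,z^n)$ along a $\sigma$-chain from $x$ exists and does not depend on the chain. It defines a field $F_\sigma(x)$, and $E[a(x)F(x,z)]=E[a(x)F_\sigma(x)]$ for every bounded real field $a$ and every $z\in O_\sigma(x)$.*

*(iii) For a bounded real field $a$ and any field $\mu$, the quantity*
$$\Gamma(U)\doteq E[a(0)a(1_U);\ \mu(0)=\mu(1_U)]$$
*is nonincreasing in $U$. If $\mu$ is constant, then $\Gamma(U)\ge(Ea(0))^2$.*

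**Proof:** (i) Fix $i$ and consider the slices $(a(x):x_i=q)$, $q\in\mathbb Q$. All increasing tuples of slices of a given length have the same law, so the slices are exchangeable. Apply this to each coordinate in turn.

(ii) By invariance, all subsequences of $(a(x),F(x,z^n))_n$ have the same law. This gives the existence of the frequency and the identity. Given two chains, boundedness provides a third, $(v^n)$, lying in $O_\sigma$ of every point of both. If $(z^n)$ is either of the first two, then $(x,z^1,\dots,z^n,v^1,\dots,v^n)$ is equivalent under $\mathcal G$ to $(x,z^1,\dots,z^{2n})$. Hence the difference of the averages along $(z^n)$ and $(v^n)$ tends to zero in probability. The frequency is thus independent of the chain, and consequently is a field.

(iii) A bounded exchangeable sequence $(A_n)$ satisfies
$$EA_1A_2=\lim_nE\Big(\frac1n\sum_{s\le n}A_s\Big)^2\ge(EA_1)^2.$$
Let $\mu$ be constant. Taking $A_n=a(n1_U)$ gives the last assertion. For $i\notin U$, take $A_n=a(n1_U)-a(n1_U+1_{\{i\}})$. By (i), this gives $2\Gamma(U)-2\Gamma(U\cup\{i\})\ge0$. For general $\mu$, apply this inequality to the fields $a\,1\{\mu\in B\}$ and sum over the cells $B$ of a finite partition. Then pass to the limit along refining partitions that separate points. •

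Call a field $\mu$ *neutral over* a field $\lambda$ if its classes refine those of $\lambda$ and there is a nonrandom Borel set $R$ such that
$$\lambda(x)=\lambda(z),\ \mu(x)\ne\mu(z)\quad\Longrightarrow\quad\big[\,x\prec z\iff(\mu(x),\mu(z))\in R\,\big].$$

**Lemma 3** *Over every field $\lambda$ there is a neutral field $\mu$ with the following property. Each class $X$ of $\mu$ with more than one point has a unique coordinate $d$, nonconstant on $X$, and a unique sign $\kappa$, such that for $x,z\in X$ with $x_d\ne z_d$,*
$$x\prec z\iff\operatorname{sign}(z_d-x_d)=\kappa.\tag{2}$$

**Proof:** *Step 1: choice of $\mu$.* The field $\lambda$ is neutral over itself. A countable tuple of neutral fields is neutral, since one may compare by the first component that differs. Taking the tuple of a minimizing sequence, we obtain a neutral $\mu$ that minimizes $\sum_U\mathrm{Prob}(\mu(0)=\mu(1_U))$.

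If a real field $a$ is nondecreasing for $\prec$ within each class of $\mu$, then $(\mu,a)$ is neutral. By minimality and Lemma 2(i), every such $a$ is constant on the classes of $\mu$.

*Step 2: shape of a class.* Write $L_U(x)\doteq\{v:v_i=x_i\text{ for }i\notin U\}$. Fix $x,z$ differing exactly on $U\neq\emptyset$, and an open rational box in $L_U(x)$. Choose $v^1,v^2,\dots$ in the box so that $x,z,v^1,v^2,\dots$ have distinct entries in each coordinate of $U$. By Lemma 2(i), the indicators that $z,v^1,v^2,\dots$ belong to the class of $x$ are exchangeable. If the first equals one, so do infinitely many others. Thus a class containing $x$ and $z$ meets every such box.

Now let $X$ be a class with more than one point, and choose $x,z\in X$ whose difference set $U$ is maximal. Suppose that some point of $X$ differs from $x$ exactly on $U'\not\subseteq U$. By the preceding paragraph, $X\cap L_{U'}(x)$ contains a point that differs from $z$ throughout $U'$, and hence throughout $U\cup U'$. This contradicts maximality. So $X$ is a dense subset of $L_U(x)$. We call $U$ its *free set*.

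*Step 3: only signs matter.* Fix $\sigma$, with support $U$, and put $F(x,z)=1\{\mu(z)=\mu(x),\ z\prec x\}$. Let $a(x)=F_\sigma(x)$ if the class of $x$ has free set $U$, and $a(x)=0$ otherwise. Any two points of $L_U(x)$ have a common $\sigma$-chain, so $a$ is nondecreasing within classes. By Step 1 it is constant on classes.

Fix $x,x'$ and $z\in O_\sigma(x)\cap O_\sigma(x')$, and continue $z$ to a $\sigma$-chain $(z^n)$. Consider the events that $x,x',z^n$ lie in one class with free set $U$ and that $x\prec z^n\prec x'$. They are exchangeable. Their frequency is zero because $a$ is constant on classes, so none of them occurs. We have proved the following, for every $\sigma$ whose support is the free set of a class $X$:

(∗) If $x,x',z\in X$ and $z\in O_\sigma(x)\cap O_\sigma(x')$, then $z$ compares with $x$ and with $x'$ in the same way.

Take two pairs $(x,z)$ and $(x',z')$ in $X$ whose differences both have sign $\sigma$. By density, there is $v\in X\cap O_\sigma(x)\cap O_\sigma(x')$. Applying (∗) with $-\sigma$, $\sigma$ and $-\sigma$ shows that the pairs $(x,z),(x,v),(x',v),(x',z')$ are ordered alike. Hence there is a function $\chi:\{\pm1\}^U\to\{\pm1\}$, depending on $X$, such that $x\prec z$ if and only if $\chi(\operatorname{sign}(z-x))=1$, whenever $x,z\in X$ differ throughout $U$.

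*Step 4: Arrow's argument.* Suppose that $\sigma,\sigma',\sigma''\in\{\pm1\}^U$ are not all equal in any coordinate. By density, they are the signs of $z-x$, $v-z$ and $x-v$ for some $x,z,v\in X$. By transitivity, their three $\chi$-values are not all equal, so the three pairwise products of these values sum to $-1$.

Choose such a triple uniformly. The coordinates are then independent, with pairwise correlation $-1/3$ within each coordinate. Expanding $\chi$ in its Fourier–Walsh series gives
$$\sum_{I\subseteq U}\hat\chi(I)^2(-1/3)^{|I|}=-1/3,\qquad\sum_{I\subseteq U}\hat\chi(I)^2=1.$$
All the weight must lie on $|I|=1$. A linear form with values $\pm1$ is $\kappa\sigma_d$ for a unique $d$ and $\kappa$. This proves (2) for pairs differing throughout $U$. For any other pair with $x_d\neq z_d$, insert a point of $X$ that differs from both throughout $U$ and whose $d$-th coordinate lies strictly between theirs. •

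**Theorem 4** *For every invariant ranking of $\mathbb Q^m$ there are fields $\mu_j,\lambda_j,d_j,\kappa_j$, $j=1,\dots,m$, with the following properties, where $\lambda_0$ is constant.*

*(a) $\mu_j$ is neutral over $\lambda_{j-1}$.*

*(b) The coordinate $d_j$ and the sign $\kappa_j$ are constant on each class of $\mu_j$. Points of the class that differ in coordinate $d_j$ are ordered by (2).*

*(c) $\lambda_j(x)=\lambda_j(z)$ if and only if $\mu_j(x)=\mu_j(z)$ and $x,z$ agree in coordinate $d_j(x)$.*

*(d) $d_1(x),\dots,d_m(x)$ are distinct, and the classes of $\lambda_m$ are single points.*

**Proof:** Given $\lambda_{j-1}$, obtain $\mu_j,d_j,\kappa_j$ from Lemma 3. On a one-point class, let $d_j$ be the least index not yet used at that point, and let $\kappa_j=1$. Uniqueness in Lemma 3 ensures that $d_j$ and $\kappa_j$ are fields. Set
$$\lambda_j(x)=\big(\mu_j(x),\ \xi(d_j(x),x_{d_j(x)})\big).$$
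The variables $\xi$ are distinct, which gives (c). By induction, the indices $d_1,\dots,d_{j-1}$ and the entries in these coordinates are constant on each class of $\mu_j$. So $d_j$ is a new index, and (d) follows. •

## 4 The Robustness Exponent

We first turn a classifier into an invariant ranking. Fix $m$ and an integer $B$ with $\rho'\doteq\rho-B^{-1/2}>0$. A configuration of points $x,z^1,\dots,z^{K-1}$ and a set $C\subseteq\{1,\dots,m\}$ is *admissible* if:

- $|C|\le\varepsilon m$, and $z^k_i\le x_i$ for all $k$ and all $i\notin C$;
- each $z^k$ agrees with $x$ in at most a fraction $\rho'$ of the coordinates outside $C$;
- any two of the $K$ points agree in at most $\rho'm$ coordinates.

Admissibility is preserved by increasing changes of the coordinates.

**Lemma 5** *Suppose that a separable classifier succeeds with probability at least $\pi$ on every $(\varepsilon,\rho)$-problem with $K$ modules. Then there is an invariant ranking of $\mathbb Q^m$ such that $\mathrm{Prob}(z^k\prec x\text{ for all }k)\ge\pi$ for every admissible configuration.*

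**Proof:** Fix $N$ and put $A=NT^2$. Divide $[0,1]$ into $mAB^N$ equal intervals. Label each by a *regime* $i\le m$, an *address* $a\le A$, and a string of $N$ digits in base $B$. Draw a table $\Phi$ that assigns an independent uniform string to each pair $(i,a)$.

For $x\in\{1,\dots,N\}^m$, define a step density $f_x$ as follows. The pair $(i,a)$ is uniform, the first $x_i$ digits are copied from $\Phi(i,a)$, and the other digits are uniform. Thus $x_i$ is the precision of the module in regime $i$. This regime contributes $B^{-|x_i-z_i|/2}/m$ to $\int\sqrt{f_xf_z}$.

Draw $T$ observations from $f_{(N,\dots,N)}$ and score all the $f_x$, breaking ties by independent uniform labels. This *reference experiment* defines a random order on $\{1,\dots,N\}^m$.

Take an admissible configuration in this grid. Let $x^C$ be $x$ with its coordinates in $C$ replaced by $N$, and put $p=f_{x^C}$. For each table, $(p;f_x,f_{z^1},\dots,f_{z^{K-1}})$ satisfies (1), with $f_x$ correct and $G$ the union of the regimes outside $C$.

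These $K$ modules depend only on the first $x^C_i$ digits of each $\Phi(i,a)$. Condition on those digits and on the sampled pairs $(i,a)$. If the pairs are distinct, the remaining digits of the observations are independent and uniform, both under $p$ and in the reference experiment. A pair is repeated with probability at most $T^2/A=1/N$. Therefore $x$ outranks all the $z^k$ in the reference experiment with probability at least $\pi-1/N$.

It remains to obtain invariance. The product Ramsey theorem (Graham, Rothschild & Spencer, 1990) states the following. Fix $m$, $n$ and a number of colors, and color the $m$-tuples of $n$-element subsets of $\{1,\dots,N\}$. If $N$ is large enough, there are sets $H_1,\dots,H_m$ of size $2n$ such that all tuples $(I_1,\dots,I_m)$ with $I_i\subseteq H_i$ have one color.

Color a tuple by the law of the order induced on $I_1\times\dots\times I_m\cong\{1,\dots,n\}^m$, rounded so that laws of one color are within $1/n$ in total variation. The number of colors does not depend on $N$, so we may take $N\ge n$ large enough. Map the first $n$ rationals of a fixed enumeration increasingly onto the lower half of each $H_i$. This defines a random order on a finite grid in $\mathbb Q^m$.

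Two subgrids of the same shape carry laws within $1/n$ of each other, because each can be completed to a tuple of $n$-element sets using the upper halves of the $H_i$. Let $n\to\infty$ along a subsequence on which all finite-dimensional laws converge. The limit is an invariant ranking and satisfies the required inequalities. •

Now fix an invariant ranking and the fields of Theorem 4. For $x\ne z$, there is a unique stage $j$ with $\lambda_{j-1}(x)=\lambda_{j-1}(z)$ and $\lambda_j(x)\ne\lambda_j(z)$. If $\mu_j(x)=\mu_j(z)$, the pair $(x,z)$ has *type $j$*. Otherwise it is *split neutrally* at stage $j$, and it has *type $0$* if in addition $x\prec z$. Other pairs have no type. All these events are determined by the values of the fields at $x$ and $z$.

Let $0<r<1$, and let $U$ be an independent random set containing each coordinate independently with probability $1-r$. For $0\le j\le m$, let $c_j(x)$ be the frequency of type $j$ along a $1_U$-chain from $x$, averaged over $U$. The empty set contributes zero. By Lemma 2(ii), $c_j$ is a field, and for bounded real fields $a$,
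$$E[a(0);\ (0,1_U)\text{ has type }j]=E[a(0)c_j(0)].\tag{3}$$

Fix $\theta>0$. Call a stage $j\ge1$ *heavy at $x$* if $c_j(x)\ge\theta$, and *light* otherwise. Let $J(x)$ be the number of heavy stages, and put
$$\ell(x)\doteq c_0(x)+\sum_{j\text{ light at }x}c_j(x).$$
The next lemma shows that few points can have both $\ell$ and $J$ small.

**Lemma 6** *For all $t,\tau\ge0$,*
$$\mathrm{Prob}\big(J(0)\le t,\ \ell(0)\le\tau\big)\le r^{-t}(2\tau+r^m).$$

**Proof:** Let $w(x)=1\{J(x)\le t,\ \ell(x)\le\tau\}$. Let $J_j(x)$ count the heavy stages among the first $j$, and put $\phi_j(x)=w(x)r^{-J_j(x)/2}$. With $z=1_U$, define
$$Z_j\doteq E[\phi_j(0)\phi_j(z);\ \lambda_j(0)=\lambda_j(z)].$$
The weights $\phi_j(0)\phi_j(z)$ are nondecreasing in $j$ and at most $r^{-t}w(0)w(z)$. By Lemma 2(iii) and Theorem 4(d),
$$Z_0\ge(Ew(0))^2,\qquad Z_m\le r^{-t}r^mEw(0).\tag{4}$$
To compare $Z_{j-1}$ with $Z_j$, divide the pairs counted in $Z_{j-1}$ into three groups.

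*Pairs split neutrally at stage $j$.* By Lemma 2(i), exchanging $0$ and $z$ preserves the law of the fields. So exactly half of the weight of these pairs has type $0$. By (3), their contribution, summed over $j$, is at most $2r^{-t}E[w(0)c_0(0)]$.

*Pairs with equal $\mu_j$, where $j$ is heavy at both points.* Apply Lemma 2(iii) to $\mu_j$ and $a=\phi_{j-1}1\{j\text{ heavy},\ d_j=i\}$. It gives
$$E[\Gamma(U);\ i\notin U]=r\,E\,\Gamma(U\setminus\{i\})\ge r\,E\,\Gamma(U).$$
Summing over $i$, we see that at least a fraction $r$ of the weight of this group has equal $\lambda_j$. That weight is multiplied by $1/r$ in $Z_j$. So this group loses nothing.

*Pairs with equal $\mu_j$, where $j$ is light at one or both points.* Only pairs of type $j$ are lost. By symmetry and (3), their weight is at most $2r^{-t}E[w(0)c_j(0);\ j\text{ light at }0]$.

Adding these estimates gives
$$Z_0\le Z_m+2r^{-t}E[w(0)\ell(0)]\le Z_m+2\tau r^{-t}Ew(0).$$
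Together with (4), this proves the lemma. •

We come to the main result.

**Theorem 7** *Fix $0<\rho<1$.*

*(a) For each $0<\varepsilon\le1/2$ there are constants $C_1,C_2>0$, depending only on $\varepsilon$ and $\rho$, such that for all $K\ge2$,*
$$C_1K^{-\min(\alpha,1)}\le V_K(\varepsilon,\rho)\le C_2(\log K)^2K^{-\min(\alpha,1)}.$$

*(b) If $K\to\infty$ and $\varepsilon\to0$ so that $\alpha\log K\to u\in(0,\infty)$, then $V_K(\varepsilon,\rho)\to e^{-u}$.*

**Remarks:** First, the difficult problem depends on the classifier and on $T$. The theorem rules out a uniform guarantee at any series length; it makes no claim about $T\to\infty$ for one fixed problem. Second, in the problems of Lemma 5 all pairwise affinities are at most $\rho$, and $p$ is within total variation distance $\varepsilon$ of the correct module. The upper bounds therefore also hold if these two customary conditions replace (1). So does the limit in (b), because a coupling then gives the success probability $(1-\varepsilon)^t-K\rho^t$ in Lemma 1.

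**Proof:** *Lower bounds.* Lemma 1 with $t=\lceil\log(2K)/\log(1/\rho)\rceil$ gives $V_K\ge\frac14(2K)^{-\alpha}$. Together with $V_K\ge1/K$, this is the lower bound in (a). For (b), take $t=\lceil\log(K\log K)/\log(1/\rho)\rceil$.

*A random configuration.* Let $K\ge3$, and suppose that a separable classifier guarantees success probability $\pi$. Choose $0<\varepsilon'<\varepsilon$, $0<r<\rho$, and $B$ with $r<\rho'$. For each $m$, take the ranking of Lemma 5.

Independently of it, draw i.i.d. signs $s_1,\dots,s_m$ with $\mathrm{Prob}(s_i=1)=\varepsilon'$, and independent copies $U_1,U_2,\dots$ of $U$. Put $b_k=k/(k+1)$ and
$$x=0,\qquad C=\{i:s_i=1\},\qquad z^k_i=b_ks_i1\{i\in U_k\}\quad(1\le k<K).$$
By the law of large numbers, this configuration is admissible with probability tending to one as $m\to\infty$. Hence the event $\mathcal E$ that no $z^k$ outranks $0$ has probability at least $\pi-o(1)$.

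By Theorem 4, $z^k$ outranks $0$ exactly when $(0,z^k)$ has type $0$, or has a type $j\ge1$ with $s_{d_j(0)}=\kappa_j(0)$. By Lemma 2(i), the joint law of the types and of $(d_j(0),\kappa_j(0))_j$ does not depend on $s$. We may therefore generate the types from the pairs $(0,b_k1_{U_k})$, keeping $s$ independent.

These types form an infinite sequence that is exchangeable given $(d_j(0),\kappa_j(0))_j$. Their limiting frequencies are the $c_j(0)$, by Lemma 2(ii) and the strong law applied conditionally on the fields. De Finetti's theorem now gives, with all fields evaluated at $0$,
$$\mathrm{Prob}(\mathcal E)=E\Big(1-c_0-\sum_{j\ge1}c_j1\{s_{d_j}=\kappa_j\}\Big)^{K-1}.$$
The $d_j$ are distinct. Given the fields, the events $s_{d_j}=\kappa_j$ are thus independent, and each has probability at least $\varepsilon'$. Consequently
$$\mathrm{Prob}(\mathcal E)\le E\Big[e^{-(K-1)c_0}\prod_{j\ge1}\Big(1-\varepsilon'\big(1-e^{-(K-1)c_j}\big)\Big)\Big].\tag{5}$$

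*Applying Lemma 6.* Set $\theta=\log K/(K-1)$ and $\eta=\varepsilon'(1-1/K)$. A heavy stage contributes at most $1-\eta$ to the product in (5). A light stage contributes at most $e^{-\eta c_j/\theta}$, by concavity of $c\mapsto1-e^{-(K-1)c}$ on $[0,\theta]$. Also $\eta/\theta\le K-1$. Hence
$$\mathrm{Prob}(\mathcal E)\le E\big[(1-\eta)^Je^{-\eta\ell/\theta}\big]=\sum_{t\ge0}\eta(1-\eta)^tE\big[e^{-\eta\ell/\theta};\ J\le t\big].$$
Integrating Lemma 6 against $(\eta/\theta)e^{-\eta\tau/\theta}d\tau$ bounds the last expectation by $r^{-t}(2\theta/\eta+r^m)$. It is also at most one. Let $m\to\infty$, and then $r\uparrow\rho$ and $\varepsilon'\uparrow\varepsilon$. We obtain
$$V_K\le\sum_{t\ge0}\eta(1-\eta)^t\min\{1,\zeta\rho^{-t}\},\qquad\eta=\varepsilon\Big(1-\frac1K\Big),\quad\zeta=\frac{2\log K}{(K-1)\eta}.\tag{6}$$

*Evaluating the sum.* In both (a) and (b), $\zeta<1$ for large $K$. Define $t_*$ by $\rho^{t_*}=\zeta$, and let $\alpha_K=\log(1-\eta)/\log\rho=\alpha(1-O(1/K))$. The terms of (6) with $t\ge t_*$ sum to at most $(1-\eta)^{t_*}=\zeta^{\alpha_K}$. Each other term equals $\eta(1-\eta)^t\rho^{t_*-t}$, which is at most $\zeta^{\min(\alpha_K,1)}$. Therefore
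$$V_K\le(t_*+2)\,\zeta^{\min(\alpha_K,1)}.$$
For fixed $\varepsilon$ we have $t_*=O(\log K)$ and $\zeta=O(K^{-1}\log K)$, which proves (a).

The terms with $t<t_*$ also sum to at most $\varepsilon/(1-\rho)$. In case (b) this tends to zero, while $\log(1/\zeta)\sim\log K$ gives $\zeta^{\alpha_K}\to e^{-u}$. This proves (b). •

## 5 Relative Credit Assignment and Its Convergence

We now allow an arbitrary time series. Let $p_t$ be the conditional density of $y_t$ given the past, with respect to a fixed $\sigma$-finite measure. Module $k$ supplies a predictive density $f^k_t$, which may also depend on the past. Starting from $q^k_0=1/K$, define
$$\bar f_t=\sum_jq^j_{t-1}f^j_t,\qquad\psi^k_t=\frac{f^k_t(y_t)-\bar f_t(y_t)}{f^k_t(y_t)+\bar f_t(y_t)},\tag{7}$$
with $0/0=0$, and
$$q^k_t=\Big\{1+\tfrac19\Big[\psi^k_t-\sum_jq^j_{t-1}\psi^j_t\Big]\Big\}\,q^k_{t-1}.\tag{8}$$
Equation (8) is the ICRA recursion, with the relative score (7) in place of a function of the prediction error. The credits remain positive and sum to one. Each step broadcasts two weighted sums and uses $O(K)$ operations and memory. Unlike the original scheme, it needs one division per module.

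**Lemma 8** *For densities $p,f,f'$ and $\psi=(f-f')/(f+f')$,*
$$\int p\,\Big(-\psi+\frac{\psi^2}8\Big)\le15h^2(p,f)-\frac14h^2(p,f').$$

**Proof:** Put $\Delta^2=\int(f+f')\psi^2$ and $H=\|\sqrt p-\sqrt f\|_2$, so that $H^2=2h^2(p,f)$. Then $\int f\psi=\Delta^2/2$, $\|\sqrt f\,\psi\|_2\le\Delta$, and $\|\sqrt f-\sqrt{f'}\|_2\le\Delta$. Write $\sqrt p=\sqrt f+(\sqrt p-\sqrt f)$ and use $|\psi|\le1$. The Cauchy–Schwarz inequality gives
$$\int p\psi\ge\frac{\Delta^2}2-2H\Delta-H^2,\qquad\int p\psi^2\le(\Delta+H)^2.$$
With $b=\Delta+H$, the integral in the lemma is at most
$$-\tfrac38b^2+3Hb-\tfrac32H^2\le-\tfrac18b^2+\tfrac{15}2H^2.$$
Finally, $b^2\ge2h^2(p,f')$ by the triangle inequality. •

**Theorem 9** *Let $R^k_t\doteq\sum_{s\le t}h^2(p_s,f^k_s)$, $0<\delta<1$ and $L=\log(2K/\delta)$. With probability at least $1-\delta$, for all $t$ and $k$,*
$$\log(Kq^k_t)\le100\min_lR^l_t-\frac{R^k_t}{36}+121L.\tag{9}$$
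*On an $(\varepsilon,\rho)$-problem with $\varepsilon\le10^{-4}(1-\rho)$, the credit of the correct module tends to one almost surely. With probability at least $1-\delta$, it is the largest credit at every time $t>7260L/(1-\rho)$.*

**Remarks:** The largest credit is at least $1/K$, so by (9) the selected module satisfies $R^k_t\le3600\min_lR^l_t+4356L$. This needs neither stationarity nor a correct module. The scheme does not use $\varepsilon$, $\rho$ or $\delta$. The constants have not been optimized.

**Proof:** Let $W^k_t=\prod_{s\le t}(1+\psi^k_s/9)$ and $D_t=\sum_{s\le t}h^2(p_s,\bar f_s)$. For $|\psi|\le1$,
$$(1+\psi/9)^{-1}\le1+\tfrac19(-\psi+\psi^2/8).$$
Apply Lemma 8 with $(f,f')=(f^k_t,\bar f_t)$, and again with the roles exchanged. It follows that
$$(W^k_t)^{-1}e^{(D_t-60R^k_t)/36}\qquad\text{and}\qquad W^k_te^{(R^k_t-60D_t)/36}$$
are nonnegative supermartingales starting at one. By the maximal inequality and a union bound, with probability at least $1-\delta$ we have, for all $t$ and $k$,
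$$-\log W^k_t\le\frac{60R^k_t-D_t}{36}+L,\qquad\log W^k_t\le\frac{60D_t-R^k_t}{36}+L.\tag{10}$$

Put $\nu_t=-\sum_jq^j_{t-1}\psi^j_t$. The function $(v-1)/(v+1)$ is concave for $v\ge0$, so Jensen's inequality gives $\nu_t\ge0$. The factor in (8) therefore lies between $(1+\psi^k_t/9)(1+\nu_t/10)$ and $(1+\psi^k_t/9)(1+\nu_t/8)$. With $M_t=\prod_{s\le t}(1+\nu_s/10)$, this yields
$$W^k_tM_t\le Kq^k_t\le W^k_tM_t^{60}.$$
The first inequality gives $M_t\le K/W^l_t$ for every $l$. Hence
$$\log(Kq^k_t)\le\log W^k_t-60\log W^l_t+60\log K.$$
On substituting (10), the terms in $D_t$ cancel and (9) follows.

Now consider an $(\varepsilon,\rho)$-problem with correct class $k$. By (1), $h^2(p,f_k)\le\varepsilon$. For $l\ne k$, put $h=h(p,f_l)$. By Cauchy–Schwarz, $\int_{G^c}\sqrt{pf_l}\le\varepsilon+\sqrt{2\varepsilon}\,h$. So $1-h^2\le\rho+\varepsilon+\sqrt{2\varepsilon}\,h$, which implies $h\ge\sqrt{1-\rho}-\sqrt\varepsilon$. If $\varepsilon\le10^{-4}(1-\rho)$, then (9) gives
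$$\log(Kq^l_t)\le-\frac{(1-\rho)t}{60}+121L\qquad(l\neq k).$$
After the stated time, every wrong credit is below $1/K$. These credits also tend to zero, and $\delta$ is arbitrary. •

## 6 Examples

**1. A cycle of modules.** The obstruction is already visible for $K=2$. Let $m=\lceil1/\varepsilon\rceil$ and define $x^j_i=1+((i-j)\bmod m)$. In passing from $x^j$ to $x^{j+1}$, the precision falls in every regime but one. Taking $C$ to consist of that regime gives an admissible configuration with $x^j$ correct. No ranking can place $x^j$ above $x^{j+1}$ all around the cycle. By Lemma 5, every separable classifier therefore has worst-case error at least $1/m$, at every series length. By Lemma 1, the likelihood of a single observation has error at most $\varepsilon+2\rho$.

**2. Gaussian predictors with outliers.** Let $f^l_t$ be Gaussian with variance $\sigma^2$, centered at the output $y^l_t$ of a predictive network. Suppose that $p_t$ is $(1-\varepsilon)f^k_t$ plus $\varepsilon$ times an arbitrary density depending on the past. Then $h^2(p_t,f^k_t)\le\varepsilon$ and
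$$h^2(p_t,f^l_t)\ge\tfrac12\Big[1-e^{-(y^k_t-y^l_t)^2/8\sigma^2}\Big]-\varepsilon.$$
Consider the event that, for each $l\ne k$, the time average of the bracket has lower limit above $10^4\varepsilon$. By (9), $q^k_t\to1$ almost surely on this event. Neither the size of the outliers nor the number of modules enters the condition.

## 7 Conclusions

We have determined the robustness exponent of classification by separately scored modules, for i.i.d. data and arbitrary densities satisfying (1). The best worst-case success probability is $K^{-\min(\alpha,1)}$ up to logarithmic factors. The reason is that, on a suitable family of modules, every score can detect which of two modules is more precise only by consulting regimes one at a time. It must consult about $\log K/\log(1/\rho)$ regimes to eliminate its rivals, and one corrupted regime among them defeats it. For $\alpha\le1$, Bayes' rule stopped early attains the resulting exponent.

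The recurrent scheme (7), (8) has the same order of cost as the Bayesian recursion, but its tolerance to model error does not depend on $K$. In this worst-case sense, competition between modules provides a robustness that no choice of separate scores can provide.

## References

J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky and A.T. Suresh, 2018. Maximum selection and sorting with adversarial comparators. *J. Machine Learning Research*, **19**.

S. Aiyer, Y. Mansour, S. Moran and H. Shao, 2026. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

K.J. Arrow, 1951. *Social Choice and Individual Values*. Wiley, New York.

Y. Baraud, L. Birgé and M. Sart, 2017. A new method for estimation and model selection: ρ-estimation. *Inventiones Math.*, **207**.

L. Birgé, 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **42**.

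P.G. Bissiri, C.C. Holmes and S.G. Walker, 2016. A general framework for updating belief distributions. *J. Royal Statistical Society B*, **78**.

N. Cesa-Bianchi, Y. Mansour and G. Stoltz, 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning*, **66**.

P.C. Fishburn and R.L. Graham, 1993. Lexicographic Ramsey numbers. *J. Combinatorial Theory A*, **62**.

R.L. Graham, B.L. Rothschild and J.H. Spencer, 1990. *Ramsey Theory*, 2nd ed. Wiley, New York.

S. Jacka and J. Warren, 2007. Random orderings of the integers and card shuffling. *Stochastic Processes and their Applications*, **117**.

G. Kalai, 2002. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Math.*, **29**.

O. Kallenberg, 2005. *Probabilistic Symmetries and Invariance Principles*. Springer, New York.

L. Le Cam, 1973. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, **1**.

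L. Orseau, T. Lattimore and S. Legg, 2017. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Proc. of ALT 2017*.

V. Petridis and Ath. Kehagias, 1996. A recurrent network implementation of time series classification. *Neural Computation*, **8**, 357-372.

M. Sart, 2014. Estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.*, **50**.

A.T. Suresh, 2021. Robust hypothesis testing and distribution estimation in Hellinger distance. In *Proc. of AISTATS 2021*.

R. Wilson, 1972. Social choice theory without the Pareto principle. *J. Economic Theory*, **5**.
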